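\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dB}{\overleftarrow{dB}}
\newcommand{\MM}{\mathfrak{M}^2}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cS}{\mathcal{S}}
\begin{document}

\begin{center}
{\large\textbf{BQP-completeness for strictly monotone linear McKean-Vlasov forward-backward doubly stochastic differential equations and linear-quadratic control}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider linear McKean-Vlasov forward-backward doubly stochastic differential equations with constant, strictly monotone coefficient matrices, given entry by entry. We prove that estimating the mean initial value of the backward component is complete for quantum polynomial time (BQP). Time is measured against the size of the matrices, the Lipschitz and inverse monotonicity constants, and the inverse accuracy. Hardness already holds for the optimal value of a strictly convex linear-quadratic control problem with two-dimensional noises. Without the backward noise, the same task takes deterministic polynomial time. We also solve one scalar doubly stochastic linear-quadratic problem explicitly. Its value, as a function of the horizon, satisfies no algebraic differential equation, so no finite system of Riccati equations in the horizon produces it.
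\end{abstract}

\textbf{MSC 2020:} 60H10, 93E20, 49N10, 68Q12.

\textbf{Keywords:} BQP-completeness, forward-backward doubly SDEs, linear-quadratic control, McKean-Vlasov, monotonicity condition, Riccati equation, Wiener chaos.

\section{Introduction}

Backward doubly stochastic differential equations go back to Pardoux and Peng \cite{PP}, who used them to represent solutions of stochastic PDEs. Peng and Shi \cite{PS} coupled such an equation with one running in the opposite direction. They solved the resulting forward-backward doubly stochastic differential equation (FBDSDE) under a monotonicity condition. Equations of this kind are the Hamiltonian systems of doubly stochastic control \cite{HPW}.

Their McKean-Vlasov versions (MV-FBDSDEs) were studied by Song and Wang \cite{SW} and, in Hilbert spaces, by Al-Hussein, Ninouh and Gherbal \cite{ANG}. The latter paper sets dynamic programming aside for lack of a Markov property, and proves existence, uniqueness and a sufficient maximum principle. A control problem is thereby reduced to an MV-FBDSDE, which remains to be solved. Even the linear-quadratic (LQ) examples of \cite{JWZ,SW,WZS} express the optimal control through the solution of a coupled system. With one noise, the next step is well known: the system is decoupled by a matrix Riccati equation, or by two of them in the mean-field case \cite{Yo}. One would like a doubly stochastic counterpart, or failing that, any efficient method of solution.

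This paper addresses both questions for the linear system
\begin{equation}\label{eq:main}
\left\{\begin{array}{l}
dy_t=f_t\,dt+g_t\,dW_t-z_t\,\dB_t,\smallskip\\
dY_t=F_t\,dt+G_t\,\dB_t+Z_t\,dW_t,\smallskip\\
(F_t,f_t,G_t,g_t)=M(v_t-\E v_t)+\bar M\,\E v_t,\qquad v=(y,Y,z,Z),\smallskip\\
y_0=x,\qquad Y_T=H(y_T-\E y_T)+\bar H\,\E y_T,
\end{array}\right.
\end{equation}
in finite dimensions, with constant matrices satisfying a strict monotonicity condition.

The first objective is to determine the complexity of computing $\E Y_0$. The matrices are written out in full. ``Polynomial time'' means polynomial in their size, in the Lipschitz and inverse monotonicity constants, and in the inverse accuracy. We prove the following.
\begin{itemize}
\item A quantum computer estimates $\E Y_0$ in polynomial time (Theorem~\ref{thm:quantum}).
\item Without the backward noise, a deterministic classical algorithm does so (Theorem~\ref{thm:classical}).
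\item With the backward noise, the problem is BQP-complete (Theorem~\ref{thm:complete}). The hard instances are Hamiltonian systems of strictly convex LQ problems with two-dimensional $W$ and $B$, and they satisfy the existence and uniqueness hypotheses of \cite{ANG}.
\end{itemize}
Thus a polynomial-time classical method for \eqref{eq:main}, deterministic or randomized, would efficiently simulate every quantum decision algorithm.

The second objective is an obstruction that needs no conjecture from complexity theory. For one strictly convex LQ problem with scalar state and scalar noises, we find the optimal value on $[0,T]$ to be
\[
V(T)=1+\sum_{k\ge1}2^{1-k}\exp\Big(-\Big(\frac{3k}{2}+\frac{1-9^{-k}}{16}\Big)T\Big).
\]
We show that $V$ satisfies no algebraic differential equation (Theorem~\ref{thm:riccati}).

The mechanism behind the hardness result is visible in the Wiener chaos. A term in the expansion of $y_t$ carries one word of $W$-indices to the left of $t$ and one word of $B$-indices to the right. The process $g_t$ reads the last letter of the first word, and $z_t$ reads the first letter of the second. A linear relation between $g$ and $z$ therefore moves a head along a tape whose contents are in linear superposition.

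BQP-hardness is known for linear systems \cite{HHL}, coupled oscillators \cite{Ba}, SDEs \cite{Br}, and Riccati and deterministic LQ problems \cite{SL,Wa}. In those results the state has exponentially large dimension and the matrices are described succinctly. Here the state dimension is polynomial in the size of the simulated circuit, and the exponentially large space is supplied by the two noises. For decoupled backward doubly stochastic equations, quadratic quantum speedups were obtained in \cite{Li}.

Several tools come from earlier work. Our discretization uses the toy Fock space \cite{At}; see \cite{BL} for chaos methods for BSDEs. Its error is bounded through a residual, as in the a posteriori analysis of \cite{RSZ}. The quantum subroutine is that of \cite{HHL,GSLW}. Penalizing the steps of a circuit by squares is the Feynman-Kitaev idea \cite{KSV}, and the transcendence argument is Ostrowski's \cite{Os}.

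Section~\ref{sec:2} states the assumptions and the computational problem. Section~\ref{sec:3} gives the two algorithms. Section~\ref{sec:4} treats LQ control, proves completeness, and ends with the scalar counterexample.

\section{Notation and Formulation of the Problem}\label{sec:2}

Let $W$ and $B$ be independent $d$-dimensional Brownian motions on $[0,T]$. Let $\mathcal F^W_t$ be generated by $W$ up to time $t$ and $\mathcal F^B_{t,T}$ by the increments of $B$ on $[t,T]$, both completed. Put $\mathcal F_t=\mathcal F^W_t\vee\mathcal F^B_{t,T}$. The integral against $dW$ is a forward It\^o integral, and the one against $\dB$ is a backward It\^o integral.

The process $v=(y,Y,z,Z)$ takes values in the Euclidean space
$\mathbb H=\R^m\times\R^m\times\R^{m\times d}\times\R^{m\times d}$, and so does $a=(F,f,G,g)$. For a random variable $\xi$, write $|\xi|_2=(\E|\xi|^2)^{1/2}$. The space $\MM$ consists of the measurable processes $X$ such that $X_t$ is $\mathcal F_t$-measurable and $\|X\|^2=\int|X_t|_2^2\,dt<\infty$, the integral being over the time interval in use. For linear maps, $\|\cdot\|$ is the operator norm. We abbreviate
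\[
Av=M(v-\E v)+\bar M\E v,\qquad hy=H(y-\E y)+\bar H\E y .
\]

\begin{definition}
A \emph{solution} of \eqref{eq:main} is a process $v\in\MM$, with $y$ and $Y$ continuous, that satisfies \eqref{eq:main} in integral form.
\end{definition}

Our assumptions involve an integer $L\ge1$.

\medskip
$(\mathbf A_1)$ (\textbf{Lipschitz condition}) The norms of $M,\bar M,H,\bar H$ are at most $L$.

\smallskip
$(\mathbf A_2)$ (\textbf{Monotonicity condition}) For all $v\in\mathbb H$ and $y\in\R^m$,
\[
\langle Mv,v\rangle\le-|v|^2/L,\quad \langle\bar Mv,v\rangle\le-|v|^2/L,\quad
\langle Hy,y\rangle\ge0,\quad\langle\bar Hy,y\rangle\ge0 .
\]

Means and centered parts are orthogonal in $L^2$, so $A$ and $h$ satisfy the same bounds there. Under these assumptions \eqref{eq:main} has a unique solution (Lemma~\ref{lem:scheme}). Hence $\E Y_0=\Pi x$ for an $m\times m$ matrix $\Pi$.

\begin{definition}
An instance of \emph{Problem} $(\mathbf P)$ consists of rational matrices $M,\bar M,H,\bar H$ listed entry by entry, indices $i,j$, and positive integers $L$ and $1/\varepsilon$ in unary. It is promised that $(\mathbf A_1)$--$(\mathbf A_2)$ hold. The task is to estimate $\Pi_{ij}$, for $T=1$, within $\varepsilon$. The \emph{decision version} is to distinguish $\Pi_{11}\le1/3$ from $\Pi_{11}\ge2/3$, given that one of them holds.
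\end{definition}

As usual in completeness statements, BQP denotes the class of promise problems decided by a quantum algorithm in polynomial time with error probability at most $1/3$. The class BPP is its classical randomized analogue. Reductions are deterministic and take polynomial time.

\begin{remark}\label{rk:ass}
{\rm (i)} Condition $(\mathbf A_2)$ is the monotonicity condition of \cite{ANG} with $\theta_1=\theta_2=1/L$ and $\alpha_1=0$. That paper also has a smallness hypothesis. When $M=\bar M$, it amounts to $\|\partial_zg\|^2,\|\partial_ZG\|^2<1/2$. Our algorithms do not need it, and our negative results hold under it.

{\rm (ii)} Brownian scaling turns the horizon $T$ into $1$. It replaces $M$ by $DMD$, where $D=\mathrm{diag}(\sqrt T,\sqrt T,1,1)$, and likewise for $\bar M$. This multiplies $L$ by at most $\max(T,1/T)$, before rounding up.
\end{remark}

We use the following facts from \cite[Section~1]{PP}, together with their time reversals.

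\begin{proposition}\label{prop:ito}
Given $f,g\in\MM$ and $x\in\R^m$, the first line of \eqref{eq:main} has a unique solution $(y,z)\in\MM$ with $y_0=x$. If $d\alpha=\beta\,dt+\gamma\,dW+\delta\,\dB$ with all four processes in $\MM$, and similarly for $\alpha'$, then
\[
d\langle\alpha,\alpha'\rangle=\langle\alpha,d\alpha'\rangle+\langle\alpha',d\alpha\rangle
+\big(\langle\gamma,\gamma'\rangle-\langle\delta,\delta'\rangle\big)dt,
\]
and the stochastic integrals in this formula have mean zero.
\end{proposition}

Suppose that the first two lines of \eqref{eq:main} hold on $[s,1]\subset[0,1]$ with an arbitrary $a\in\MM$. Then
\begin{align}
\E\langle y_1,Y_1\rangle-\E\langle y_s,Y_s\rangle&=\E\int_s^1\langle a_t,v_t\rangle\,dt,\label{eq:dual}\\
|y_t|_2^2+\int_s^t|z_r|_2^2\,dr&=|y_s|_2^2+\E\int_s^t\big(2\langle y_r,f_r\rangle+|g_r|^2\big)dr.\label{eq:energy}
\end{align}
The supremum $S^2$ of the left side of \eqref{eq:energy} satisfies $S^2\le|y_s|_2^2+2S\|f\|+\|g\|^2$. This and its time reversal give
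\begin{align}
\max\big(\sup\nolimits_t|y_t|_2,\ \|z\|\big)&\le|y_s|_2+2\|f\|+\|g\|,\label{eq:fw}\\
\max\big(\sup\nolimits_t|Y_t|_2,\ \|Z\|\big)&\le|Y_1|_2+2\|F\|+\|G\|.\label{eq:bw}
\end{align}

\section{Approximation and Computation Theorems}\label{sec:3}

Throughout this section, $T=1$ and $(\mathbf A_1)$--$(\mathbf A_2)$ hold.

\subsection{A Quantum Algorithm for MV-FBDSDEs \eqref{eq:main}}

\begin{theorem}\label{thm:quantum}
Problem $(\mathbf P)$ is solved, with probability at least $2/3$, by a quantum algorithm that runs in polynomial time.
\end{theorem}

We first need a stability estimate whose constant is polynomial in $L$. Put $K=140L^5$.

\begin{lemma}\label{lem:stab}
Let $v\in\MM$ satisfy the first two lines of \eqref{eq:main} on $[s,1]$, with $a=Av+r$, $y_s=\eta$ and $Y_1=hy_1+\zeta$. Then
\[
\mathcal N(v):=\|v\|+\|a\|+\sup_t|y_t|_2+\sup_t|Y_t|_2\le K\big(|\eta|_2+|\zeta|_2+\|r\|\big).
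\]
\end{lemma}

\begin{proof}
Let $\rho=|\eta|_2+|\zeta|_2+\|r\|$ and $R=\|v\|+\rho$. By $(\mathbf A_1)$, \eqref{eq:fw} and \eqref{eq:bw},
\[
\|a\|\le LR,\qquad\sup_t|y_t|_2\le4LR,\qquad\sup_t|Y_t|_2\le8L^2R .
\]
By \eqref{eq:dual} and $(\mathbf A_2)$,
\[
\|v\|^2/L\le\|r\|\|v\|+|\zeta|_2|y_1|_2+|\eta|_2|Y_s|_2\le8L^2\rho\,(\|v\|+\rho).
\]
Hence $\|v\|\le(8L^3+1)\rho$. So $R\le10L^3\rho$, and $\mathcal N(v)\le14L^2R\le K\rho$.
\end{proof}

We now discretize. Let $N$ be a perfect square, $\tau=1/N$ and $t_k=k\tau$. Write $\Delta_kW$ and $\Delta_kB$ for the increments on $[t_{k-1},t_k]$. For $0\le k\le N$ and a word $\sigma\in\{0,1,\dots,d\}^N$, put
\begin{equation}\label{eq:basis}
e_{k,\sigma}=\prod_{j\le k,\ \sigma_j\ne0}\frac{\Delta_jW^{\sigma_j}}{\sqrt\tau}\ \prod_{j>k,\ \sigma_j\ne0}\frac{\Delta_jB^{\sigma_j}}{\sqrt\tau}.
\end{equation}
For fixed $k$, these form an orthonormal basis of a subspace $\mathcal P_k$ of $L^2(\mathcal F_{t_k})$. For $k\ge1$, those with $\sigma_k=0$ span $\mathcal Q_k=\mathcal P_{k-1}\cap\mathcal P_k$. Elements of $\mathcal Q_k$ are $\mathcal F_t$-measurable for every $t\in[t_{k-1},t_k]$, and are independent of the increments of both noises on that interval.

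Let $\mathcal X$ be the space of families $\xi=(\by_k,\bY_k)_{0\le k\le N}$ with $\by_k,\bY_k\in\mathcal P_k^m$, normed by $|\xi|^2=\sum_k(|\by_k|_2^2+|\bY_k|_2^2)$. There are unique decompositions
\[
\by_{k-1}=\bar y_k+\bar z_k\Delta_kB,\qquad\bY_k=\bar Y_k+\bar Z_k\Delta_kW
\]
in which $\bar v_k=(\bar y_k,\bar Y_k,\bar z_k,\bar Z_k)$ has entries in $\mathcal Q_k$. Set $(\bar F_k,\bar f_k,\bar G_k,\bar g_k)=A\bar v_k$. Define the linear map $\cS:\mathcal X\to\mathcal X$ by $\cS\xi=(\eta_k,\zeta_k)_{0\le k\le N}$, where, for $1\le k\le N$,
\begin{equation}\label{eq:scheme}
\left\{\begin{array}{ll}
\eta_0=\by_0,&\eta_k=\by_k-\bar y_k-\tau\bar f_k-\bar g_k\Delta_kW,\smallskip\\
\zeta_N=\bY_N-h\by_N,\quad&\zeta_{k-1}=\bY_{k-1}-\bar Y_k+\tau\bar F_k+\bar G_k\Delta_kB .
\end{array}\right.
\end{equation}
For $j<N$, let $\cS_j$ be the same map on the indices $j\le k\le N$, with $\eta_j=\by_j$. The \emph{scheme} is the equation for $\xi$ in which $\eta_0=x$ and all other components of $\cS\xi$ vanish.

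\begin{lemma}\label{lem:scheme}
System \eqref{eq:main} has a unique solution. If $\sqrt N\ge2KL$, then $\cS$ and every $\cS_j$ have inverses of norm at most $5KN$, and the solution of the scheme satisfies
\[
\max_k|\by_k-y_{t_k}|_2+\max_k|\bY_k-Y_{t_k}|_2\le2K^2L|x|/\sqrt N .
\]
\end{lemma}

\begin{proof}
Let $\sqrt N\ge2KL$ and take any $\xi\in\mathcal X$. Write
\[
\eta_k=\tau r_k^f+r_k^g\Delta_kW,\qquad\zeta_{k-1}=-\tau r_k^F-r_k^G\Delta_kB\qquad(1\le k\le N),
\]
where $r_k=(r_k^F,r_k^f,r_k^G,r_k^g)$ has entries in $\mathcal Q_k$. Put $a_k=A\bar v_k+r_k=(F'_k,f'_k,G'_k,g'_k)$. On the $k$-th interval, define $\tilde v$ by $\tilde z_t=\bar z_k$, $\tilde Z_t=\bar Z_k$ and
\begin{align*}
\tilde y_t&=\bar y_k+(t-t_{k-1})f'_k+g'_k(W_t-W_{t_{k-1}})+\bar z_k(B_{t_k}-B_t),\\
\tilde Y_t&=\bar Y_k-(t_k-t)F'_k-G'_k(B_{t_k}-B_t)+\bar Z_k(W_t-W_{t_{k-1}}).
\end{align*}
By \eqref{eq:scheme}, $(\tilde y,\tilde Y)$ is continuous and equals $(\by_k,\bY_k)$ at $t_k$. Let $a,r,\bar v$ be the step processes with values $a_k,r_k,\bar v_k$. Then $\tilde v\in\MM$ satisfies the first two lines of \eqref{eq:main} exactly, with
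\[
a=A\tilde v+r+A(\bar v-\tilde v).
\]
The last three terms in each of the formulas for $\tilde y_t$ and $\tilde Y_t$ are orthogonal. Therefore
$\|\tilde v-\bar v\|\le\sqrt\tau(\|a\|+\|\tilde v\|)\le\sqrt\tau\,\mathcal N(\tilde v)$.
Apply Lemma~\ref{lem:stab} and absorb the term $KL\sqrt\tau\,\mathcal N(\tilde v)\le\mathcal N(\tilde v)/2$. This yields
\begin{equation}\label{eq:Nv}
\mathcal N(\tilde v)\le2K\big(|\eta_0|_2+|\zeta_N|_2+\|r\|\big).
\end{equation}
We have $\|r\|^2\le N\sum_{k\ge1}(|\eta_k|_2^2+|\zeta_{k-1}|_2^2)$, so the bracket is at most $\sqrt{3N}|\cS\xi|$. Also $|\xi|\le\sqrt{2N}\,\mathcal N(\tilde v)$. Hence $|\xi|\le5KN|\cS\xi|$. As $\mathcal X$ is finite-dimensional, $\cS$ is invertible. The same argument on $[t_j,1]$ applies to $\cS_j$.

Now let $\xi$ solve the scheme, so that $r=0$. By \eqref{eq:Nv}, $\tilde v$ satisfies \eqref{eq:main} up to an error in $a$ of norm at most $2KL|x|/\sqrt N$. Lemma~\ref{lem:stab}, applied to differences, shows that these interpolations form a Cauchy sequence for $\mathcal N$ as $N\to\infty$. Their limit solves \eqref{eq:main}. The same lemma gives uniqueness and the stated error bound.
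\end{proof}

The dimension of $\mathcal X$ is exponential in $N$. We invert $\cS$ with the following known result.

\begin{proposition}[\cite{HHL,GSLW}]\label{prop:hhl}
Let $S$ be a real $2^q\times2^q$ matrix with $\|S\|,\|S^{-1}\|\le\kappa$ and at most $s$ nonzero entries in each row and column. Suppose that a given Boolean circuit of size $b$ lists the positions and rational values of the nonzero entries of any row or column. Then a quantum algorithm estimates any given entry of $S^{-1}$ within $\varepsilon$, with probability at least $2/3$, in time polynomial in $q,s,b,\kappa$ and $1/\varepsilon$.
\end{proposition}

In this form, the statement follows from Lemma~48 and Theorem~41 of \cite{GSLW}. They provide a unitary circuit with a block arbitrarily close to $S^{-1}/(2\kappa)$, and the Hadamard test estimates an entry of that block.

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
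Take $\sqrt N=4K^2L/\varepsilon$, and write $\cS$ as a matrix in the bases \eqref{eq:basis}. A coordinate is labeled by $k$, a word $\sigma$, and one of $2m$ components. This takes $O(N\log(d+1)+\log m)$ bits. Extend $\cS$ by the identity on unused bit strings.

Expectation is the orthogonal projection onto $e_{k,0}=1$. Thus $A$ acts on the $\sigma$-coefficient of $\bar v_k$ as $\bar M$ if $\sigma=0$, and as $M$ otherwise. Apart from the identity, step $k$ of \eqref{eq:scheme} therefore links a coordinate of $(\by_{k-1},\bY_k)$ to a coordinate of $(\eta_k,\zeta_{k-1})$ only if their words agree outside position $k$. The resulting block has order $2m(d+1)$. It is one of two fixed matrices, according to whether the common letters are all $0$. Its entries are bounded by $L+1$, and they are rational because $\sqrt\tau$ is. The terminal condition contributes the blocks $-H$ and $-\bar H$.

Every coordinate is an input of at most one block and an output of at most one block. So each row and column has at most $s=2m(d+1)+1$ nonzero entries, which can be listed in polynomial time. Moreover $\|\cS\|\le s(L+1)$ and $\|\cS^{-1}\|\le5KN$.

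If $x$ is the $j$-th unit vector, the $i$-th component of $\E\bY_0$ is an entry of $\cS^{-1}$. By Lemma~\ref{lem:scheme}, it is within $\varepsilon/2$ of $\Pi_{ij}$. Proposition~\ref{prop:hhl} estimates it within $\varepsilon/2$.
\end{proof}

\subsection{The Case of One Noise}

A linear mean-field FBSDE driven by $W$ alone, and strictly monotone in $(y,Y,Z)$, becomes a system \eqref{eq:main} on adjoining $G=-z$. The next theorem covers these equations. Its algorithm is the usual Riccati recursion, and the proof only has to control rounding.

\begin{theorem}\label{thm:classical}
Suppose that, in both $M$ and $\bar M$, the component $G$ depends on $z$ only. Then Problem $(\mathbf P)$ is solved by a deterministic classical algorithm in polynomial time.
\end{theorem}

\begin{proof}
Keep $N$ as above, and put $\kappa=5KN$ and $\delta=\varepsilon/(4\kappa^2)$. If $\xi$ involves no increment of $B$, then $\bar z_k=\bar G_k=0$. Such families thus form an invariant subspace for each $\cS_j$, and we work in that subspace.

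We construct maps $h_ky=P_k(y-\E y)+\bar P_k\E y$ backwards from $h_N=h$. Given $h_k$, the conditions $\eta_k=0$ and $\bY_k=h_k\by_k$ become
\begin{equation}\label{eq:step}
\bar Y_k=h_k(\by_{k-1}+\tau\bar f_k),\qquad\bar Z_k=P_k\bar g_k .
\end{equation}
These split into two square rational systems of order $m(d+1)$ for $(\bar Y_k,\bar Z_k)$, one for the means and one for the centered parts. For $k=1$, only the first is present. If they are nonsingular, solving them exactly gives $\bar Y_k-\tau\bar F_k=h'_{k-1}\by_{k-1}$, where $h'_{k-1}$ has the same form as $h_k$. Round its entries to multiples of $\delta/m$ to obtain $h_{k-1}$. Then $\|h_{k-1}-h'_{k-1}\|\le\delta$.

Suppose that $h_N,\dots,h_{j+1}$ have been constructed. Define $\cS'_j$ from $\cS_j$ by subtracting $(h_k-h'_k)\by_k$ from $\zeta_k$ for $j<k<N$. Then $\|\cS'_j-\cS_j\|\le\delta$, so $\|(\cS'_j)^{-1}\|\le2\kappa$.

Take any solution of \eqref{eq:step} with $k=j+1$, and set $\bY_j=\bar Y_{j+1}-\tau\bar F_{j+1}$. The steps already solved extend it to a family $\xi$ for which $\cS'_j\xi$ has only the component $\eta_j=\by_j$. Hence $|\xi|\le2\kappa|\by_j|_2$. This proves that the square systems are nonsingular and that $\|h'_j\|\le2\kappa$.

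The recursion therefore completes its $N$ steps with numbers of polynomial bit length. Finally,
$|h'_0x-\bY_0|\le\|(\cS'_0)^{-1}-\cS^{-1}\|\,|x|\le2\kappa^2\delta|x|=\varepsilon|x|/2$,
where $\bY_0$ comes from the scheme. Lemma~\ref{lem:scheme} finishes the proof.
\end{proof}

\section{Application to Stochastic Optimal Control}\label{sec:4}

Consider the state equation
\begin{equation}\label{eq:state}
dy_t=f_t\,dt+g_t\,dW_t-z_t\,\dB_t,\qquad y_0=x,
\end{equation}
with control $u=(f,g)\in\MM$ and state $X=(y,z)$. We minimize
\begin{equation}\label{eq:cost}
J(u)=\E\Big[\int_0^T\big\langle Q(X_t,u_t),(X_t,u_t)\big\rangle\,dt+\langle Hy_T,y_T\rangle\Big],
\end{equation}
where $Q$ and $H$ are constant symmetric matrices with $\theta I\le Q\le\Theta I$, $0\le H\le\Theta I$ and $\theta>0$. Write $Q$ in blocks according to $(X,u)$. The \emph{Hamiltonian system} is \eqref{eq:main} with $\bar H=H$, and with $\bar M=M$ defined by the relations
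\begin{equation}\label{eq:ham}
(F,G)=-Q_{XX}X-Q_{Xu}u,\qquad(Y,Z)=-Q_{uX}X-Q_{uu}u,
\end{equation}
the second of which is solved for $u$. The next lemma is the LQ case of the sufficient maximum principle; cf.\ \cite{ANG,SW}.

\begin{lemma}\label{lem:ham}
The Hamiltonian system satisfies $(\mathbf A_1)$--$(\mathbf A_2)$ with $L$ polynomial in $\Theta$ and $1/\theta$, and $\partial_ZG=-(\partial_zg)^{\top}$. Its solution gives the optimal control, and $\min J=\langle x,\Pi x\rangle$.
\end{lemma}

\begin{proof}
By \eqref{eq:ham}, $\langle Mv,v\rangle=-\langle Q(X,u),(X,u)\rangle$. Also $|v|\le(1+\Theta)|(X,u)|$ and $|u|\le(1+\Theta)|v|/\theta$. This gives the bound on $L$. The derivatives $\partial_zg$ and $\partial_ZG$ are the corresponding blocks of $-Q_{uu}^{-1}Q_{uX}$ and $Q_{Xu}Q_{uu}^{-1}$.

Let $(X',u')$ satisfy \eqref{eq:state} with any initial value $x'$. Identity \eqref{eq:dual} for $y'$ and $Y$ reads
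\[
\E\Big[\int_0^T\langle Q(X,u),(X',u')\rangle\,dt+\langle Hy_T,y'_T\rangle\Big]=\langle x',\E Y_0\rangle .
\]
For $x'=0$, it says that the first variation of the strictly convex functional $J$ vanishes at $u$. For $(X',u')=(X,u)$, it gives the value.
\end{proof}

\subsection{BQP-Completeness}

We now state the main theorem.

\begin{theorem}\label{thm:complete}
The decision version of Problem $(\mathbf P)$ is BQP-complete. For every fixed $\gamma>0$, it remains so when restricted to Hamiltonian systems of \eqref{eq:state}--\eqref{eq:cost} with $d=2$ and $\|\partial_zg\|,\|\partial_ZG\|\le\gamma$. For these systems, $\Pi_{11}$ is the optimal value when $x$ is the first unit vector. In particular, Problem $(\mathbf P)$ has no polynomial-time randomized classical algorithm unless $\mathrm{BPP}=\mathrm{BQP}$.
\end{theorem}

We reduce from the following standard BQP-complete problem \cite{ADH,KSV,Sh}. A circuit is made of NOT gates, CNOT gates, and the one-qubit rotation with cosine $3/5$ and sine $4/5$. Denote the basis states of a qubit by $e_1,e_2\in\R^2$, and start every qubit in $e_1$. Let $p$ be the probability of finding the output qubit in $e_2$. One must distinguish $p\le1/10$ from $p\ge9/10$.

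\medskip
\noindent\textbf{The tape.} Call the output qubit the \emph{head}. Place the other qubits in cells $2,\dots,n$ of a tape, where $n\ge2$, and put an idle qubit in cell $1$. After inserting swaps, we may assume that every gate acts on the head and one cell $j\ge2$.

The head is at \emph{position} $i\in\{1,\dots,n\}$ when exactly $i$ cells lie to its left. For each gate, it travels from position $n$ to position $1$ and back. It applies the gate at one crossing of the relevant cell, and the identity at all other crossings. This produces positions $i_0,\dots,i_\ell$ with $i_0=i_\ell=n$, and rational orthogonal matrices $U_1,\dots,U_\ell$ on $\R^2\otimes\R^2$. The number $\ell$ is polynomial in the circuit size. Move $k$ is a \emph{right move} if $i_k=i_{k-1}+1$ and a \emph{left move} if $i_k=i_{k-1}-1$. It applies $U_k$ to the head and cell $\max(i_{k-1},i_k)$.

Let $\psi_k\in\R^2\otimes(\R^2)^{\otimes n}$ be the state after $k$ moves. We write it as a family of head vectors $\psi_k(\sigma)\in\R^2$, indexed by $\sigma\in\{1,2\}^n$.

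\medskip
\noindent\textbf{The control problem.} Take $T=1$, $d=2$, $\mu=10n$ and an integer $c\ge2/\gamma$. The state $y$ consists of registers $y^k\in\R^2$ for $-n\le k\le\ell$, and $\hat y^k\in\R^2$ for $0\le k\le\ell$. The corresponding parts of $f,g,z$ carry the same labels. Initially $y^{-n}=e_1$ and all other registers are zero. We identify $\R^{2\times2}$ with $\R^2\otimes\R^2$, the second factor being the index of the noise. With $y^{-n-1}=0$, define the \emph{residuals}
\begin{equation}\label{eq:res}
\begin{array}{ll}
f^k+\frac12\mu^2y^k\,\mathbf 1_{\{k<0\}}\quad&(-n\le k\le\ell),\smallskip\\
g^k-\mu\,y^{k-1}\otimes e_1&(-n\le k\le0),\smallskip\\
z^k-\hat z^k/c&(0\le k\le\ell),\smallskip\\
g^k-U_k\hat z^{k-1}/c&(k\text{ a right move}),\smallskip\\
\hat z^k/c-U_kg^{k-1}&(k\text{ a left move}).
\end{array}
\end{equation}
Let $\rho^2$ be the sum of their squared $\MM$-norms and of $|y_1^k|_2^2$ over all left moves $k$. The registers with $k\le0$ write a blank tape, and those with $k\ge1$ follow the circuit. The registers $\hat y^k$ serve only to make $\partial_zg$ small.

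The first lemma shows that the circuit can be run with zero residual. The second shows that errors accumulate only additively.

\begin{lemma}\label{lem:exact}
There is a control $u^*$ whose trajectory has $\rho=0$ and satisfies
\[
\E\langle y_1^\ell,e_2\rangle^2=\nu p\quad\text{with }0.99\le\nu\le1,\qquad
\|(X^*,u^*)\|^2\le\Sigma:=\mu^4+6c^2(\ell+1).
\]
\end{lemma}

\begin{proof}
Put $\omega_j(t)=\mu$ for $j<n$, and $\omega_n(t)=\mu e^{-\mu^2t/2}$. For $\sigma\in\{1,2\}^n$, define iterated integrals by $I^\sigma_0=\overleftarrow I^\sigma_{n+1}=1$ and
\[
I^\sigma_j(t)=\int_0^t\omega_jI^\sigma_{j-1}\,dW^{\sigma_j},\qquad
\overleftarrow I^\sigma_j(t)=\int_t^1\omega_j\overleftarrow I^\sigma_{j+1}\,\dB^{\sigma_j}\qquad(1\le j\le n).
\]
For $1\le j\le n$, set $\Phi^\sigma_j=I^\sigma_j\overleftarrow I^\sigma_{j+1}$ and $\Psi^\sigma_j=\omega_jI^\sigma_{j-1}\overleftarrow I^\sigma_{j+1}$. These belong to $\MM$, and Proposition~\ref{prop:ito} gives
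\begin{equation}\label{eq:Phi}
d\Phi^\sigma_j=\Psi^\sigma_j\,dW^{\sigma_j}-\Psi^\sigma_{j+1}\,\dB^{\sigma_{j+1}},
\end{equation}
where the last term is absent for $j=n$. We have $\Phi_j^\sigma(0)=0$ for all $j$, and $\Phi_j^\sigma(1)=0$ for $j<n$.

For $\psi\in\R^2\otimes(\R^2)^{\otimes n}$, define
\[
\Gamma_j\psi=\sum_\sigma\Psi^\sigma_j\ \psi(\sigma)\otimes e_{\sigma_j}\quad(1\le j\le n),\qquad\Gamma_{n+1}\psi=0 .
\]
The process $\Psi_j^\sigma$ does not depend on the letter $\sigma_j$. Therefore
\begin{equation}\label{eq:comm}
\Gamma_j(U\psi)=U\,\Gamma_j\psi\quad\text{whenever $U$ acts on the head and cell $j$.}
\end{equation}
Iterated integrals with different words are orthogonal. By the It\^o isometry, $\|\Gamma_j\psi\|^2=\nu|\psi|^2$ for $j\le n$, and the variables $\Phi^\sigma_n(1)$ are orthogonal with second moment $\nu$, where
\[
\nu=\int_{0<s_1<\dots<s_n<1}\mu^{2n}e^{-\mu^2s_n}\,ds_1\cdots ds_n .
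\]
This is the probability that a sum of $n$ independent exponential variables of rate $\mu^2$ is below $1$. Markov's inequality gives $\nu\ge1-n/\mu^2\ge0.99$.

Now define
\begin{align*}
y_t^{j-n}&=e^{-\mu^2t/2}I_j^{(1,\dots,1)}(t)\,e_1&&(0\le j<n),\\
y_t^k&=\sum_\sigma\Phi^\sigma_{i_k}(t)\,\psi_k(\sigma),\qquad\hat y^k_t=c\,y^k_t&&(0\le k\le\ell).
\end{align*}
This is a trajectory of \eqref{eq:state} with the prescribed initial value, and we let $u^*$ be its control. For $k\ge0$, \eqref{eq:Phi} gives
\[
f^k=0,\qquad g^k=\Gamma_{i_k}\psi_k,\qquad z^k=\Gamma_{i_k+1}\psi_k .
\]
Since $y^0=I_n^{(1,\dots,1)}e_1$, the first three lines of \eqref{eq:res} vanish by direct differentiation. For a right move, \eqref{eq:comm} with $j=i_k=i_{k-1}+1$ gives $g^k=U_kz^{k-1}$. For a left move, \eqref{eq:comm} with $j=i_{k-1}=i_k+1$ gives $z^k=U_kg^{k-1}$, and $y_1^k=0$ because $i_k<n$. Thus $\rho=0$. As $i_\ell=n$,
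\[
\E\langle y^\ell_1,e_2\rangle^2=\nu\sum_\sigma\langle\psi_\ell(\sigma),e_2\rangle^2=\nu p .
\]

It remains to bound the norm. For $k\le0$ we have $z^k=0$, and \eqref{eq:energy} shows that $\sum_{k\le0}|y_t^k|_2^2=1$ for all $t$. These registers contribute at most $1+\mu^4/4+\mu^2\le\mu^4$. For $k\ge0$, $\|g^k\|\le1$, so $\|y^k\|,\|z^k\|\le1$ by \eqref{eq:fw}. Each such register contributes at most $3$, and its copy at most $3c^2$.
\end{proof}

\begin{lemma}\label{lem:error}
Every trajectory of \eqref{eq:state} with initial value $0$ satisfies $|y_1^\ell|_2\le D\rho$, where $D=3\mu^2+5\ell+2$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:energy} to $w=(y^k)_{k\le0}$, and express $f^k$ and $g^k$ through the first two lines of \eqref{eq:res}. The terms quadratic in $w$ are $-\mu^2\sum_{k<0}|y^k|^2$ and $\mu^2\sum_{k<0}|y^k|^2$, and they cancel. So $S=\sup_t|w_t|_2$ satisfies $S^2\le2(1+\mu)S\rho+\rho^2$. Hence $S\le(2\mu+3)\rho$, and
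\[
\|g^0\|\le\mu S+\rho\le3\mu^2\rho .
\]

For $k\ge0$, we have $\|f^k\|\le\rho$. If $k$ is a right move, the orthogonality of $U_k$ and \eqref{eq:fw} give
\[
\|g^k\|\le\|z^{k-1}\|+2\rho\le\|g^{k-1}\|+4\rho .
\]
If $k$ is a left move, then $\|z^k\|\le\|g^{k-1}\|+2\rho$. We read the equation of $y^k$ as a backward equation, with $F=f^k$, $G=-z^k$ and $Z=g^k$. By \eqref{eq:bw},
\[
\|g^k\|\le|y^k_1|_2+2\|f^k\|+\|z^k\|\le\|g^{k-1}\|+5\rho .
\]
Thus $\|g^\ell\|\le(3\mu^2+5\ell)\rho$. One more use of \eqref{eq:fw} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Membership in BQP follows from Theorem~\ref{thm:quantum}. For hardness, set $\Lambda=10D$, $\theta=1/(10\Sigma)$ and
\[
J(u)=\E\langle y_1^\ell,e_2\rangle^2+\Lambda^2\rho^2+\theta\|(X,u)\|^2 .
\]
This has the form \eqref{eq:cost}, with rational matrices that can be written down in polynomial time. Both $\Theta$ and $1/\theta$ are polynomial in the circuit size. By Lemma~\ref{lem:ham}, the Hamiltonian system is an instance of Problem $(\mathbf P)$, computable in polynomial time, with $\Pi_{11}=\min J$.

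Lemma~\ref{lem:exact} gives $\min J\le J(u^*)\le p+1/10$. Conversely, let $u$ be any control. The difference of the trajectories of $u$ and $u^*$ starts from $0$ and has the same value of $\rho$ as $u$. By Lemma~\ref{lem:error} and the Cauchy-Schwarz inequality,
\[
\sqrt{\nu p}\le|\langle y^\ell_1,e_2\rangle|_2+D\rho\le\sqrt{1.01\,J(u)} .
\]
Hence
\[
0.98\,p\le\Pi_{11}\le p+1/10 .
\]
So $p\le1/10$ implies $\Pi_{11}\le1/3$, and $p\ge9/10$ implies $\Pi_{11}\ge2/3$.

Finally we bound $\partial_zg$, where $z$ and $g$ now include all registers. Let $P$ be the matrix of the control in the list \eqref{eq:res}. Each residual contains at most one block of the control, with an orthogonal coefficient. So $P^\top P$ is diagonal with integer entries, and the nonzero singular values of $P$ are at least $1$.

Only the last two lines of \eqref{eq:res} involve both $u$ and $z$. Let $P'$ be the matrix of $z$ in those lines, extended by zero rows. Each $\hat z^k$ occurs there at most twice, so $\|P'\|\le\sqrt2/c$. By \eqref{eq:ham},
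\[
\|\partial_zg\|\le\big\|(\theta I+\Lambda^2P^\top P)^{-1}\Lambda^2P^\top P'\big\|\le\|P'\|\le\gamma .
\]
Lemma~\ref{lem:ham} gives the same bound for $\partial_ZG$.
\end{proof}

\begin{remark}
For $\gamma=1/2$, the hard instances satisfy the existence and uniqueness hypotheses of \cite{ANG}, by Remark~\ref{rk:ass}. Their dimension $m$ and constant $L$ grow polynomially with the circuit. We make no hardness claim for bounded $m$, for bounded $L$, or for $d=1$.
\end{remark}

\subsection{A Scalar Problem Without a Riccati Equation}

We close with an unconditional result. Take $m=d=1$ and $x=1$ in \eqref{eq:state}, and let
\begin{equation}\label{eq:scalar}
J(f,g)=\E\Big[\int_0^T\Big(y^2+z^2+f^2-g^2+\tfrac13(f+3g-y-z)^2\Big)dt+3y_T^2\Big].
\end{equation}
With $w=f-y-z$, the integrand equals $y^2+z^2+f^2-w^2/6+2(g+w/2)^2$. It is positive definite, because $w^2\le3(y^2+z^2+f^2)$.

\begin{theorem}\label{thm:riccati}
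The optimal value of \eqref{eq:scalar} is
\[
V(T)=1+\sum_{k\ge1}2^{1-k}e^{-\lambda_kT},\qquad\lambda_k=\frac{3k}2+\frac{1-9^{-k}}{16}.
\]
Moreover:

{\rm (i)} No nonzero polynomial $P$ satisfies $P(T,V,V',\dots,V^{(r)})=0$ on an open subinterval of $(0,\infty)$. Consequently, $V$ is not a rational function of $T$ and of a solution of a finite system of ODEs in $T$ with rational right-hand side. This excludes every finite system of matrix Riccati equations in $T$ with constant coefficients.

{\rm (ii)} For $0<t<T$, the solution of the Hamiltonian system admits no representation $Y_t=R\,y_t+\varphi$ with $\mathcal F^B_{t,T}$-measurable random variables $R$ and $\varphi$.
\end{theorem}

\begin{proof}
With $s=(f+3g-y-z)/3$, relations \eqref{eq:ham} become
\[
F=s-y,\quad f=-Y-s,\quad G=s-z,\quad g=Z+3s,\qquad5s=y+Y+z-3Z .
\]
Here $|\partial_zg|^2=9/25<1/2$, so this system also lies in the class of \cite{ANG}. Change the unknowns to $a=y+Y$, $b=y-Y$, $\alpha=2z-s$ and $\beta=3s$. This change is invertible, and the Hamiltonian system is equivalent to
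\begin{equation}\label{eq:waves}
\left\{\begin{array}{l}
da=-a\,dt+\frac13(2a+\alpha)\,dW-\alpha\,\dB,\smallskip\\
db=(b-\frac23\beta)\,dt+\beta\,dW-\frac13\beta\,\dB,\smallskip\\
a_0+b_0=2,\qquad b_T=-\frac12a_T .
\end{array}\right.
\end{equation}
For constants $\psi$ and $\phi$, the process
\[
\mathcal E_t(\psi,\phi)=\exp\Big(\psi W_t-\tfrac12\psi^2t+\phi(B_T-B_t)-\tfrac12\phi^2(T-t)\Big)
\]
has mean $1$ and satisfies $d\mathcal E=\psi\mathcal E\,dW-\phi\mathcal E\,\dB$. For $k\ge0$, put $\phi_k=(1-9^{-k})/4$ and $c_k=2^{1-k}e^{-\lambda_kT}$. Then
\begin{equation}\label{eq:rec}
3\phi_{k+1}=\tfrac13(2+\phi_k),\qquad c_{k+1}=\tfrac12c_ke^{-(2-2\phi_{k+1})T}.
\end{equation}
Define
\[
a_t=\sum_{k\ge0}c_ke^{-t}\mathcal E_t(3\phi_{k+1},\phi_k),\qquad
b_t=-\sum_{k\ge0}c_{k+1}e^{(1-2\phi_{k+1})t}\mathcal E_t(3\phi_{k+1},\phi_{k+1}).
\]
Obtain $\alpha$ from $a$ by multiplying the $k$-th term by $\phi_k$, and $\beta$ from $b$ by multiplying it by $3\phi_{k+1}$. All four series converge in $L^2$, uniformly in $t$.

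The differential equations in \eqref{eq:waves} hold term by term, by the first relation in \eqref{eq:rec}. The second relation gives the terminal condition. At $t=0$, the terms cancel in pairs and leave $a_0+b_0=c_0=2$. By Lemma~\ref{lem:ham},
\[
V(T)=\E Y_0=\E a_0-1=\sum_{k\ge0}c_k-1,
\]
which is the stated formula.

\smallskip
(i) We follow Ostrowski \cite{Os}. The function $V$ is analytic on $(0,\infty)$, so an algebraic differential equation on a subinterval would hold on $(0,\infty)$. The field generated by $V$ and its derivatives would then have finite transcendence degree over $\R$. There would thus be a nonzero polynomial $P$ with constant coefficients such that $P[V]:=P(V,\dots,V^{(r)})=0$. Choose one of least degree, and let $P_0,\dots,P_r$ be its partial derivatives. By minimality, some $P_j[V]$ is not identically zero.

Each $P_j[V]$ is an absolutely convergent series of exponentials $e^{-\nu T}$, where $\nu$ runs over the finite sums of the $\lambda_k$. A bounded set contains only finitely many such sums. Let $\nu$ be the least exponent that occurs in any $P_j[V]$. Then
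\[
P_j[V]=(\pi_j+o(1))e^{-\nu T}\qquad(T\to\infty),
\]
with constants $\pi_j$ that are not all zero. Choose $k$ so large that $\lambda_k>\nu$ and $\pi:=\sum_j\pi_j(-\lambda_k)^j\ne0$. Let $V_k=1+\sum_{1\le i<k}2^{1-i}e^{-\lambda_iT}$. Taylor's formula gives
\[
P[V_k]=-\sum_jP_j[V]\,(V-V_k)^{(j)}+O(e^{-2\lambda_kT})=\big(-2^{1-k}\pi+o(1)\big)e^{-(\nu+\lambda_k)T}.
\]
The left side is a finite sum of exponentials whose exponents lie in the additive group generated by $\lambda_1,\dots,\lambda_{k-1}$. So $\nu+\lambda_k$ lies in that group. The exponent $\nu$ also lies there, since $\nu<\lambda_k$. Hence so does $\lambda_k$. But $16\cdot9^{k-1}\lambda_i$ is an integer for $i<k$ and is not an integer for $i=k$. This is a contradiction.

Suppose now that $V$ were a rational function of $T$ and of a solution of a rational first-order system in $q$ unknowns. All derivatives of $V$ would be rational functions of the same $q+1$ quantities. Any $q+2$ of them would be algebraically dependent, which we have just excluded.

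\smallskip
(ii) Such a representation would give $(1-R)a_t-(1+R)b_t=2\varphi$. For almost every path of $B$, this is an identity in the value $w\in\R$ of $W_t$, by independence and continuity. Its left side is a series in $e^{3\phi_{k+1}w}$, with summable coefficients and strictly increasing positive exponents. Letting $w\to-\infty$ shows successively that $\varphi$ and all these coefficients vanish.

It follows that $R\ne-1$, and that the ratio of the $k$-th terms of $b_t$ and $a_t$ does not depend on $k$. This ratio is a nonzero deterministic multiple of $\exp\big((\phi_{k+1}-\phi_k)(B_T-B_t)\big)$. Since $\phi_1-\phi_0\ne\phi_2-\phi_1$, the ratios for $k=0$ and $k=1$ agree with probability zero.
\end{proof}

\end{document}
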